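# Credit Risk: Closed Form Estimators with Maximum Likelihood Accuracy for General Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deo and Juneja gave a closed form estimator for logit and discrete intensity models of corporate default. When default probabilities are of order $\gamma$, and $\gamma^{-\delta}$ firms with stationary Gaussian covariates are observed for $\gamma^{-\zeta}$ periods, its squared error is $O_P(\gamma^{\delta+\zeta-1})+O_P(\gamma^{\zeta})$. We remove both the second term and the Gaussian assumption. Our estimator consists of two linear least squares fits and reads the data once. It has squared error $O_P(\gamma^{\delta+\zeta-1})$ under a condition on the information matrix alone, and is asymptotically equivalent to the maximum likelihood estimator (MLE) under an additional exponential moment. If the link is known only to first order, as in the original theorem, $\gamma^\zeta$ is replaced by $\gamma^2$. Both exponents are optimal. For factor models with Gaussian firm specific components, we also give a formula without tuning parameters that matches the MLE when $\delta>1$, $\zeta<1$ and $\delta+\zeta<3$.

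*Keywords: credit risk, default probabilities, closed form estimator, rare events, asymptotic efficiency.*

## 1 Introduction

**Overview:** Logit and intensity models are standard tools for predicting corporate default (see, e.g., Shumway 2001, Duffie, Saita and Wang 2007). Their MLE must be computed iteratively. Deo and Juneja (2021), henceforth DJ, showed that an explicit formula can take its place when defaults are rare and the covariates form a stationary Gaussian process with geometrically decaying correlations. With default probabilities of order $\gamma\to0$, $\gamma^{-\delta}$ firms and $\gamma^{-\zeta}$ periods, $0<\zeta<1$, their Theorem 3.1 bounds its squared error by

$$O_P(\gamma^{\delta+\zeta-1})+O_P(\gamma^{\zeta}).\tag{1.1}$$

The first term is the reciprocal of the number of defaults, and is the rate of the MLE (DJ, Theorem 3.2; see Wang 2020 for independent data). The second is the reciprocal of the number of periods. It dominates when $\delta>1$, so in a large portfolio additional firms do not help. We ask whether this term, or the Gaussian assumption, is a necessary price for a closed form. Neither is.

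Several related approaches are known. Ramirez and Paninski (2014) and Erdogdu, Bayati and Dicker (2019) simplify the likelihood equations using a known or approximately Gaussian covariate law. Newton corrections make a sufficiently accurate initial estimator efficient (Le Cam 1956, Robinson 1988). Starting from (1.1), the usual argument needs $j$ steps with $2^j\zeta>\delta+\zeta-1$. It does not apply to general covariates, for which the DJ estimator is inconsistent. Teplitsky and Zimmerman (2026) derive closed forms from surrogate estimating equations, with examples from other parametric families.

The closest antecedent of our construction is Berkson's (1955) regression of transformed frequencies, which needs grouped data. Inverting a nonparametric estimate of a choice probability is also familiar in econometrics, for independent samples and outcomes that are not rare (Hotz and Miller 1993, Ahn, Ichimura, Powell and Ruud 2018; see Newey 1994 for series first steps). We combine this idea with a martingale argument of Lai and Wei (1982). The resulting error bound needs no covariate density, no independence, and no eigenvalue condition on the first regression.

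**Main Contributions: 1.** We construct a closed form estimator with squared error $O_P(\gamma^{\delta+\zeta-1})$ when the logit or intensity model holds (Theorem 3.1). The covariates may be non-Gaussian, discrete, non-stationary, or dependent on past defaults, and the number of periods may stay bounded. Under exactly the hypotheses of DJ, which leave the link partly unspecified, the term $\gamma^\zeta$ in (1.1) becomes $\gamma^2$.

**2.** We show that the estimator is asymptotically equivalent to the MLE, and bound the distance between the two (Theorem 3.2).

**3.** The estimator uses a slowly growing number of moments. For factor models we give a second estimator, built from default counts, means and covariances, that is efficient for $\delta>1$, $\zeta<1$, $\delta+\zeta<3$ (Theorem 3.3).

**4.** We show that no estimator, explicit or not, improves either exponent in Theorem 3.1 (Proposition 3.1).

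**Outline:** Section 2 introduces the model and the estimators. Section 3 states the results and explains the main argument, and Section 4 concludes. Complete proofs are in the appendix.

## 2 Approximations to the Maximum Likelihood Estimator

### 2.1 Discrete default model

We observe $m$ firms at times $t=0,\dots,T-1$, which gives $n=mT$ records $(i,t)$. Let $\mathcal F_t$ be the information available at time $t$. It includes past defaults, the covariates $V_{i,t}\in\mathbb R^d$, and the indicator $A_{i,t}$ that firm $i$ is active. Given $\mathcal F_t$, the default indicators $D_{i,t+1}$, $i\le m$, are independent with means $A_{i,t}p_{i,t}$.

Write $Z_{i,t}=(V_{i,t}^\top,-1)^\top$ and $\theta=(\beta^\top,\alpha)^\top$. The intensity and logit models set $p_{i,t}=q(\theta^\top Z_{i,t})$, where, respectively,

$$q(x)=1-\exp(-e^x)\quad\text{or}\quad q(x)=\frac{e^x}{1+e^x}.\tag{2.1}$$

Both functions satisfy $0\le e^x-q(x)\le e^{2x}$ and $0\le q'(x)\le e^x$. Fix one of them and let $g=q^{-1}$. The MLE $\hat\theta_M$ maximises the corresponding Bernoulli likelihood over the active records.

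Let $\hat w=\sum D_{i,t+1}V_{i,t}/\sum D_{i,t+1}$. For centred covariates with covariance $\Sigma$, the DJ estimator of $\beta$ is $\Sigma^{-1}\hat w$.

### 2.2 Least squares approximation

Set

$$K=\lceil\log n\rceil,\qquad R=(\log n)^{2/3}.$$

Call a record *retained* if $A_{i,t}=1$ and $\|V_{i,t}\|\le R$, and write $\sum'$ for a sum over retained records. Let $\phi(v)$ be the vector of the $M=\binom{K+d}{d}$ monomials in $v/R$ of degree at most $K$.

First, fit a linear probability model by ridge regression:

$$G=I+{\sum}'\phi(V_{i,t})\phi(V_{i,t})^\top,\qquad \hat b=G^{-1}{\sum}'D_{i,t+1}\phi(V_{i,t}),\qquad \hat p_{i,t}=\hat b^\top\phi(V_{i,t}).\tag{2.2}$$

Second, regress the transformed fitted values on $Z_{i,t}$, using *the defaults only*. With $[x]=\min\{\max\{x,1/n\},1/2\}$, the proposed estimator is

$$\hat\theta=\hat J^{-1}{\sum}'D_{i,t+1}Z_{i,t}\,g([\hat p_{i,t}]),\qquad \hat J={\sum}'D_{i,t+1}Z_{i,t}Z_{i,t}^\top.\tag{2.3}$$

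Here and below, an estimator is set to zero if its formula is undefined. The only inputs are pooled covariate moments and the covariates recorded just before defaults, so one pass over the data suffices.

**Remark 1.** If $K=1$ and the trimming and ridge term are dropped, the slope fitted in (2.2), divided by the default frequency, is the DJ estimator with empirical centring and covariance.

### 2.3 Moment approximation for factor models

Let $m_t$ be the number of active firms at time $t$. Let $\bar V_t$ and $\hat\Omega_t$ be the empirical mean and covariance of their covariates, taken as zero if $m_t=0$. Put $\nu_t=\sum_iD_{i,t+1}$, $\nu=\sum_t\nu_t$, $\omega_t=\nu_t/\nu$, and

$$\bar V=\sum_t\omega_t\bar V_t,\qquad W=\sum_t\omega_t\hat\Omega_t,\qquad B=\sum_t\omega_t(\bar V_t-\bar V)(\bar V_t-\bar V)^\top.$$

With $\psi$ the digamma function, let $y_t=\psi(\nu_t)-\log m_t$ if $\nu_t\ge1$, and $y_t=0$ otherwise. Our second estimator $\tilde\theta$ has components

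$$\tilde\beta=(W+B)^{-1}\Big(\hat w-\bar V+\sum_t\omega_t(\bar V_t-\bar V)y_t\Big),\qquad \tilde\alpha=\tilde\beta^\top\bar V+\tfrac12\tilde\beta^\top W\tilde\beta-\sum_t\omega_ty_t.\tag{2.4}$$

It uses the DJ identity within periods and Berkson's regression between periods. The use of $\psi(\nu_t)\approx\log(\nu_t-\frac12)$ refines the classical half-count corrections (see Gart and Zweifel 1967).

## 3 Analysis of the Proposed Estimators

### 3.1 Asymptotic formulation

Let $\gamma\downarrow0$ with $d$, $\beta$ and $c>0$ fixed, and let

$$\alpha=\log\frac1{c\gamma},\qquad m\asymp\gamma^{-\delta},\qquad T\asymp\gamma^{-\zeta},\qquad N=\gamma n\asymp\gamma^{-(\delta+\zeta-1)}.$$

We assume $\delta>0$, $\zeta\ge0$ and $\delta+\zeta>1$. Without the last condition, (1.1) does not tend to zero. As in DJ, we assume throughout that, for a constant $C$,

$$p_{i,t}=e^{\theta^\top Z_{i,t}}(1+H_{i,t}),\qquad |H_{i,t}|\le C\gamma e^{\beta^\top V_{i,t}}.\tag{3.1}$$

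We say that *the link is correct* if $p_{i,t}=q(\theta^\top Z_{i,t})$, which implies (3.1). Define the normalised information and score by

$$\mathcal I_\gamma=\frac cn\sum_{i,t}A_{i,t}e^{\beta^\top V_{i,t}}Z_{i,t}Z_{i,t}^\top,\qquad \xi_\gamma=\frac1{\sqrt N}\sum_{i,t}Z_{i,t}(D_{i,t+1}-A_{i,t}p_{i,t}).$$

**Assumption 1.** Both $\|\mathcal I_\gamma\|$ and $\|\mathcal I_\gamma^{-1}\|$ are $O_P(1)$. The records with $\|V_{i,t}\|>R$ contribute $o_P(1)$ to $\mathcal I_\gamma$.

The following lemma gives two settings where this holds. The first is the setting of DJ's Theorem 3.1, which we call *the Gaussian setting*.

**Lemma 3.1.** *Let $0<\zeta<1$, and suppose that all firms are active at time $0$ and leave only by default. Suppose that each $V_{i,t}$ has the law of a fixed vector $V$, and that $\mathcal I=cE(e^{\beta^\top V}ZZ^\top)$ is finite and nonsingular. Assume one of the following:*

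1. *The covariates form a centred stationary Gaussian process, and $\|EV_{i,t}V_{j,t+k}^\top\|$ decays geometrically in $k$, uniformly in $i,j$.*
2. *The link is correct, and the processes $(V_{i,t})_{t\ge0}$ share a fixed stationary ergodic law, with arbitrary dependence across firms.*

*Then Assumption 1 holds and $\mathcal I_\gamma\to\mathcal I$ in probability.*

### 3.2 Main results

**Theorem 3.1.** *Let Assumption 1 hold.*

1. *If the link is correct, then $\sqrt N(\hat\theta-\theta)=\mathcal I_\gamma^{-1}\xi_\gamma+o_P(1)$ and*
$$\|\hat\beta-\beta\|^2+|\hat\alpha-\alpha|^2=O_P(\gamma^{\delta+\zeta-1}).\tag{3.2}$$
*If also $\mathcal I_\gamma$ converges in probability to a non-random $\mathcal I$, then $\sqrt N(\hat\theta-\theta)\Rightarrow\mathcal N(0,\mathcal I^{-1})$.*

2. *If only (3.1) holds, and $n^{-1}\sum A_{i,t}\|Z_{i,t}\|e^{2\beta^\top V_{i,t}}=O_P(1)$, then*
$$\|\hat\beta-\beta\|^2+|\hat\alpha-\alpha|^2=O_P(\gamma^{\delta+\zeta-1})+O_P(\gamma^2).\tag{3.3}$$

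In the Gaussian setting, the moment condition in part 2 follows from Markov's inequality. Thus (3.3) holds under the hypotheses of DJ. It is never worse than (1.1), and is better by a power of $\gamma$ for every $\delta>1$.

**Remark 2.** The DJ estimator itself does not satisfy these bounds. Take $d=1$, $\beta=0$ and $V_{i,t}=Y_t$, with the $Y_t$ independent standard Gaussians. Given the defaults, $\hat w=\sum_t\omega_tY_t$ is centred Gaussian with variance $\sum_t\omega_t^2\ge1/T$, so the term $\gamma^\zeta$ is really present. If instead the $V_{i,t}$ are independent symmetric signs, then $\hat w$ converges to $\tanh\beta$.

**Proof Outline of Theorem 3.1.** Write $X=O^*(x)$ if $X=O_P(n^\kappa x)$ for every $\kappa>0$. Put $q_{i,t}=q(\theta^\top Z_{i,t})$. Let $\eta=0$ if the link is correct, and $\eta=\gamma$ otherwise. The theorem follows from the next lemma and standard martingale bounds.

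**Lemma 3.2.** *Under (3.1), with no condition on the law of the covariates,*

$${\sum}'D_{i,t+1}Z_{i,t}\big(g([\hat p_{i,t}])-\theta^\top Z_{i,t}\big)={\sum}'Z_{i,t}(D_{i,t+1}-q_{i,t})+O^*\big(1+\gamma\sqrt N+\eta^2N\big).$$

To see why, note that the transformation $g$ multiplies a small error $\hat p-q$ by about $1/q$. Restricting the sum to defaults multiplies it by about $q$. What remains is $\sum'Z(\hat p-q)$, and the normal equations of (2.2) turn this into the score $\sum'Z(D-q)$. The errors made in these steps are controlled by a log-determinant of order $M\log n$.

**Remark 3.** DJ analyse the MLE with $\alpha$ known. In that case, regress $g([\hat p_{i,t}])+\alpha$ on $V_{i,t}$ over the retained defaults. Under a correct link in the Gaussian setting, the first $d$ coordinates of Lemma 3.2 give the limiting covariance $(cEe^{\beta^\top V}VV^\top)^{-1}$. For $c=1$ this is the covariance in their Theorem 3.2. The loss by a factor $1+\beta^2$ in their Proposition 3.3 is therefore removed as well.

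### 3.3 Comparison with the MLE

**Theorem 3.2.** *Let Assumption 1 hold and the link be correct. In each case below, the MLE exists and is unique with probability tending to one.*

1. *If $n^{-1}\sum A_{i,t}\exp(\beta^\top V_{i,t}+\kappa\|V_{i,t}\|)=O_P(1)$ for some $\kappa>0$, then $\|\hat\theta-\hat\theta_M\|=o_P(N^{-1/2})$.*
2. *If $P(\max_{i,t}\|V_{i,t}\|\le R)\to1$, then $\|\hat\theta-\hat\theta_M\|=O^*(N^{-1}+\gamma N^{-1/2})$.*

Part 2 applies in the Gaussian setting, where $\max\|V_{i,t}\|=O_P(\sqrt{\log n})$. When $\delta+\zeta\le3$, it bounds the distance to the MLE by essentially the square of the statistical error.

### 3.4 Performance under a factor structure

**Assumption 2.** We have $V_{i,t}=F_t+U_{i,t}$, where:

- the processes $(U_{i,t})_t$ are independent copies of a fixed centred stationary Gaussian process with absolutely summable autocovariances;
- $F$ is independent of $U$, and $P(\max_t\|F_t\|\le R/2)\to1$.

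All firms are active at time $0$ and leave only by default. Given all covariates, they default independently with hazards $q(\theta^\top Z_{i,t})$, for either link in (2.1).

The common component $F$ need not be observed, Gaussian or stationary, and $\Omega=\operatorname{Cov}(U_{i,t})$ may be singular. This includes the main simulation design of DJ.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, with $\delta>1$ and $0\le\zeta<1$. Then*

$$\tilde\theta-\theta=N^{-1/2}\mathcal I_\gamma^{-1}\xi_\gamma+o_P(N^{-1/2})+O^*(\gamma).$$

*In particular, if $\delta+\zeta<3$, then $\tilde\theta$ satisfies (3.2) and $\|\tilde\theta-\hat\theta_M\|=o_P(N^{-1/2})$.*

DJ regard $1\le\delta<2$ and $0<\zeta<1$ as typical of corporate data. Theorem 3.3 covers every pair in that range for which (1.1) is slower than the MLE.

### 3.5 Lower bounds

**Proposition 3.1.** *Fix $c$, $\beta$ and a covariate law from the Gaussian setting. Let $\check\beta$ be any estimator.*

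1. *There is $\kappa>0$, not depending on $\check\beta$, with the following property. For all small $\gamma$, some logit model with slope $b$, $\|b-\beta\|\le1$, has $P(\|\check\beta-b\|^2\ge\kappa/N)\ge1/4$.*
2. *For every $\kappa>0$ and all small $\gamma$, some model satisfying (3.1) with $C=3c$ and slope $b$, $\|b-\beta\|\le1$, has $P(\|\check\beta-b\|^2\ge\gamma^{2+\kappa})\ge1/4$.*

In the Gaussian setting, the constants in our proofs are uniform over bounded sets of slopes. Hence the minimax exponent of the squared error over the class (3.1) is $\min\{\delta+\zeta-1,2\}$. The exponent in (1.1) is $\min\{\delta+\zeta-1,\zeta\}$.

## 4 Conclusion

Two linear regressions recover the accuracy of the MLE in rare default models, without a model for the covariates. In factor models with many firms, period-wise counts, means and covariances already suffice.

The results are asymptotic with $d$ fixed, and we have not tested the estimators numerically. The first regression has of order $(\log n)^d$ terms, which is prohibitive with a dozen covariates. Formula (2.4) costs only $O(nd^2+d^3)$ operations and is the natural candidate for applications.

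## Appendix A Proof of Theorem 3.1

### A.1 Preliminaries

Number the records $k=1,\dots,n$, first by time and then by firm. For $k=(i,t)$ write $D_k=D_{i,t+1}$, and let $\mathcal G_{k-1}$ be generated by $\mathcal F_t$ and $(D_{j,t+1})_{j<i}$. Let $\mathcal G_n=\mathcal F_T$. Then $V_k,A_k,p_k$ are predictable, and the variables $\varepsilon_k=D_k-A_kp_k$ are martingale differences with conditional variances $A_kp_k(1-p_k)$.

Both $N$ and $1/\gamma$ have the order of positive powers of $n$. In contrast, $M=n^{o(1)}$, and $e^{sR}=n^{o(1)}$ for each fixed $s$. By (3.1), retained records therefore satisfy the uniform, non-random bounds

$$\gamma n^{-o(1)}\le p_k,q_k\le\gamma n^{o(1)},\qquad |p_k-e^{\theta^\top Z_k}|\le\gamma^2n^{o(1)},\qquad |p_k-q_k|\le\eta\gamma n^{o(1)}.\tag{A.1}$$

Set $\phi_k=\phi(V_k)$ for retained records and $\phi_k=0$ otherwise. Define

$$G_k=I+\sum_{j\le k}\phi_j\phi_j^\top,\qquad h_k=\phi_k^\top G_k^{-1}\phi_k.$$

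These are predictable, and $G_n=G$. We write $\|x\|_G^2=x^\top Gx$. Throughout, $\gamma$ is small enough and $C'$ is a generic constant. Part 2 of the next lemma is the argument of Lai and Wei (1982).

**Lemma A.1.** *Let $x_k$ be predictable scalars.*

1. *If $\sum x_k^2A_kp_k(1-p_k)=O_P(s^2)$, then $\sum x_k\varepsilon_k=O_P(s)$. The same holds with $o_P$.*
2. *We have $\sum h_k\le M\log(1+n)$. If $x_k^2p_k\le\sigma^2$ on retained records, with $\sigma$ non-random, then*
$$E\Big\|\sum x_k\varepsilon_k\phi_k\Big\|_{G^{-1}}^2\le\sigma^2M\log(1+n).$$

*Proof.* Stop the sum just before its predictable variation exceeds $y$. Chebyshev's inequality gives

$$P\Big(\Big|\sum x_k\varepsilon_k\Big|>z\Big)\le \frac y{z^2}+P\Big(\sum x_k^2A_kp_k(1-p_k)>y\Big),$$

which proves part 1.

Since $\det G_{k-1}=(1-h_k)\det G_k$, we have $\sum h_k\le\log\det G$. The entries of $\phi_k$ are bounded by one, so $\operatorname{tr}G\le M(1+n)$ and $\log\det G\le M\log(1+n)$. Finally, let $X_k=\sum_{j\le k}x_j\varepsilon_j\phi_j$. As $G_k$ is predictable and $G_k\succeq G_{k-1}$,

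$$E\big(\|X_k\|^2_{G_k^{-1}}\mid\mathcal G_{k-1}\big)\le\|X_{k-1}\|^2_{G_{k-1}^{-1}}+\sigma^2h_k.$$

Take expectations and sum over $k$. ∎

**Lemma A.2.** *There is a non-random $b^*\in\mathbb R^M$ with $\|b^*\|\le\gamma n^{o(1)}$ and*

$$\sup_{\|v\|\le R}|b^{*\top}\phi(v)-q(\beta^\top v-\alpha)|\le n^{-3}.$$

*Proof.* Each link is analytic on $\operatorname{Re}z<0$, and $|q(z)|\le2|e^z|$ when $\operatorname{Re}z\le-1$. Let $L=(1+\|\beta\|_1)R$ and $r=e^3L$, so that $r=o(\alpha)$. Write $q(x-\alpha)=\sum_ja_jx^j$. Cauchy's estimate on $|x|=r$ gives

$$|a_j|L^j\le2e^{r-\alpha}e^{-3j},\qquad\text{where } e^{r-\alpha}=\gamma n^{o(1)}.$$

Let $b^*$ be the coefficient vector of $\sum_{j\le K}a_j(\beta^\top v)^j$ in the monomials of $v/R$. Its $\ell^1$ norm is at most $\sum_j|a_j|L^j\le\gamma n^{o(1)}$. The approximation error is at most $\sum_{j>K}|a_j|L^j\le e^{-3K}\le n^{-3}$. ∎

**Lemma A.3.** *For $y\in[2/n,1/4]$ and all real $x$, we have $|yg'(y)-1|\le C'y$ and*

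$$|g([x])-g(y)-g'(y)(x-y)|\le C'(\log n)\frac{(x-y)^2}{y^2}.$$

*Proof.* The function $g(y)-\log y$ extends smoothly to $[0,1/2]$. This gives the first claim, and also $|g''(y)|\le C'/y^2$ on $(0,1/2]$. Put $s=|x-y|/y$. If $s\le1/2$, then $[x]=x$ and Taylor's theorem applies. If $s>1/2$, the left side is at most $C'(\log n+s)$, which is bounded by a constant times $s^2\log n$. ∎

We also use the Gaussian covariance identity (see Houdré, Pérez-Abreu and Surgailis 1998). Let $X,X'$ be independent centred Gaussian vectors with covariance $\Gamma$. For $C^1$ functions $f,h$ whose gradients grow at most exponentially,

$$\operatorname{Cov}(f(X),h(X))=\int_0^1E\big[\nabla f(X)^\top\Gamma\,\nabla h(sX+\sqrt{1-s^2}X')\big]\,ds.$$

If $X$ has blocks $X_1,X_2,\dots$, the Cauchy–Schwarz inequality then gives

$$|\operatorname{Cov}(f(X),h(X))|\le\sum_{j,l}\|EX_jX_l^\top\|\,\|\nabla_jf(X)\|_{L^2}\|\nabla_lh(X)\|_{L^2}.\tag{A.2}$$

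### A.2 Proof of Lemma 3.1

Let $f(V)$ be an entry of $ce^{\beta^\top V}ZZ^\top$. In both settings $Ep_{i,t}=O(\gamma)$, so $P(A_{i,t}=0)=O(\gamma T)\to0$. Since $f(V)$ is integrable, $E|(1-A_{i,t})f(V_{i,t})|\to0$ uniformly in $i,t$.

Moreover, $T^{-1}\sum_tf(V_{i,t})\to Ef(V)$ in $L^1$, uniformly in $i$. In the first setting, (A.2) shows that this average has variance $O(1/T)$. In the second, the convergence is the ergodic theorem. Averaging over $i$ gives $\mathcal I_\gamma\to\mathcal I$.

The records with $\|V_{i,t}\|>R$ contribute an expected trace of at most $cE(e^{\beta^\top V}\|Z\|^2;\|V\|>R)$, which tends to zero. ∎

### A.3 Proof of Lemma 3.2

Put $u=\hat b-b^*$, $e_k=u^\top\phi_k$ and $\Delta=1+\eta\sqrt N$. On retained records, $|\hat p_k-q_k-e_k|\le n^{-3}$.

**Step 1: Error over all records.** By (2.2),

$$Gu={\sum}'\phi_k\varepsilon_k+{\sum}'\phi_k(p_k-b^{*\top}\phi_k)-b^*.$$

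We bound each term in the norm $\|\cdot\|_{G^{-1}}$. The first is $O^*(\sqrt\gamma)$ by Lemma A.1. For any numbers $x_k$ we have $\|\sum'x_k\phi_k\|_{G^{-1}}^2\le\sum'x_k^2$, so the second is at most $\sqrt n(\eta\gamma n^{o(1)}+n^{-3})$. The third is at most $\|b^*\|$. Hence

$$\|u\|^2+{\sum}'e_k^2=\|u\|_G^2=O^*(\gamma\Delta^2).\tag{A.3}$$

**Step 2: Error at the defaults.** Since $G\succeq G_k$, we have $e_k^2\le h_k\|u\|_G^2$. As $h_k$ is predictable,

$$E{\sum}'D_kh_k=E{\sum}'p_kh_k\le\gamma n^{o(1)}.$$

Markov's inequality and (A.3) give $\sum'D_ke_k^2=O^*(\gamma^2\Delta^2)$. By (A.1), $q_k\in[2/n,1/4]$ on retained records. Lemma A.3 therefore yields

$${\sum}'D_kZ_k\big(g([\hat p_k])-\theta^\top Z_k\big)={\sum}'D_kg'(q_k)Z_ke_k+O^*(\Delta^2).\tag{A.4}$$

**Step 3: The linear term.** Split the sum on the right of (A.4) using

$$D_kg'(q_k)=\varepsilon_kg'(q_k)+\big(p_kg'(q_k)-1\big)+1.$$

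A coordinate of the first part has the form $u^\top\sum'x_k\varepsilon_k\phi_k$, where $x_k=g'(q_k)Z_k^{(j)}$ and $x_k^2p_k\le\gamma^{-1}n^{o(1)}$. By Lemma A.1 and (A.3), its absolute value is at most

$$\|u\|_G\,\Big\|{\sum}'x_k\varepsilon_k\phi_k\Big\|_{G^{-1}}=O^*(\sqrt\gamma\Delta)\,O^*(\gamma^{-1/2})=O^*(\Delta).$$

For the second part, (A.1) and Lemma A.3 give $|p_kg'(q_k)-1|\le\gamma n^{o(1)}$. By Cauchy–Schwarz and (A.3), this part is $O^*(\gamma\sqrt n\sqrt\gamma\Delta)=O^*(\gamma\sqrt N\Delta)$.

For the third part, the normal equations read $\sum'\phi_k(D_k-\hat p_k)=\hat b$, and $\|\hat b\|=O^*(\sqrt\gamma\Delta)$ by (A.3) and Lemma A.2. Each coordinate of $Z_k$ is $R$ or $-1$ times a coordinate of $\phi_k$. Thus

$${\sum}'Z_ke_k={\sum}'Z_k(D_k-q_k)+O^*(\Delta).$$

The total remainder is $O^*(\Delta^2+\gamma\sqrt N\Delta)$. Since $\gamma\eta=\eta^2$, this is the stated bound. ∎

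### A.4 Completion of the proof

Let $J=\sum'e^{\theta^\top Z_k}Z_kZ_k^\top$ and $S=\sum'Z_k\varepsilon_k$. Assumption 1 gives $J/N=\mathcal I_\gamma+o_P(1)$. By (A.1) and Lemma A.1,

$$S=O_P(\sqrt N),\qquad\hat J=J+O^*(\sqrt N+\gamma N).$$

In particular, $J^{-1}$ and $\hat J^{-1}$ are $O_P(1/N)$. The left side of Lemma 3.2 equals $\hat J(\hat\theta-\theta)$.

If the link is correct, it follows that

$$\hat\theta-\theta=J^{-1}S+O^*(N^{-1}+\gamma N^{-1/2}).\tag{A.5}$$

In this case $p_k\le e^{\theta^\top Z_k}$ for every record. Assumption 1 and Lemma A.1 then give $\xi_\gamma=S/\sqrt N+o_P(1)$. This proves the expansion and (3.2).

If $\mathcal I_\gamma\to\mathcal I$, the martingale $S/\sqrt N$ has predictable covariance converging to $\mathcal I$ in probability. Its increments are bounded by $(R+1)/\sqrt N\to0$. These two conditions imply convergence to $\mathcal N(0,\mathcal I)$ by the martingale central limit theorem (Hall and Heyde 1980, Section 3.2).

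For part 2, the leading term in Lemma 3.2 is $S+\sum'Z_k(p_k-q_k)$, and

$$\Big\|{\sum}'Z_k(p_k-q_k)\Big\|\le C'\gamma^2\sum A_k\|Z_k\|e^{2\beta^\top V_k}=O_P(\gamma N).$$

The remainder in that lemma is $o_P(\sqrt N+\gamma N)$. Hence $\|\hat\theta-\theta\|=O_P(N^{-1/2}+\gamma)$. ∎

## Appendix B Proof of Theorem 3.2

The log-likelihood is $\ell(\theta')=\sum A_k\ell_k(\theta'^\top Z_k)$, where $\ell_k(x)=D_k\log q(x)+(1-D_k)\log(1-q(x))$. Put $y=e^x$. Then $\ell_k'=(D_k-q)\chi$, where:

- for the logit link, $\chi=1$ and $-\ell_k''=y/(1+y)^2$;
- for the intensity link, $\chi=y/(1-e^{-y})$ and $-\ell_k''=y-D_ky\,d\chi/dy$, with $0\le d\chi/dy\le1$.

In both cases,

$$|\chi-1|\le y,\qquad q(1-q)\chi^2\le y,\qquad0\le-\ell_k''\le y,\qquad|\ell_k''+y|\le2y^2+D_ky.$$

In particular, $\ell$ is concave. Lemma A.1 and Assumption 1 give

$$\nabla\ell(\theta)=S+O^*(\gamma\sqrt N)+E_1,$$

where $E_1=o_P(\sqrt N)$ comes from the active records with $\|V_k\|>R$.

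Next, note that $\sum'D_k=O^*(N)$. Uniformly on the ball $\|\theta'-\theta\|\le N^{-1/2}\log n$, we therefore have

$$-\nabla^2\ell(\theta')=J+O^*(\sqrt N+\gamma N)+E_2(\theta'),$$

where $E_2$ comes from the same records as $E_1$. In case 1,

$$\sup_{\theta'}\|E_2(\theta')\|\le C'\gamma\sum A_k\|Z_k\|^2e^{\beta^\top V_k+\kappa\|V_k\|/2}\mathbf 1(\|V_k\|>R)=o_P(N).$$

In case 2, $E_1$ and $E_2$ vanish with probability tending to one.

By Taylor's theorem, with probability tending to one, $\ell<\ell(\theta)$ on the boundary of the ball and $\ell$ is strictly concave inside it. The global maximiser is then unique and lies in the ball. It satisfies $\bar J(\hat\theta_M-\theta)=\nabla\ell(\theta)$, where $\bar J$ is the average of $-\nabla^2\ell$ along the segment from $\theta$ to $\hat\theta_M$.

Consequently, $\hat\theta_M-\theta-J^{-1}S$ is $o_P(N^{-1/2})$ in case 1 and $O^*(N^{-1}+\gamma N^{-1/2})$ in case 2. Comparison with (A.5) finishes the proof. ∎

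## Appendix C Proof of Theorem 3.3

Put $\rho=\gamma+m^{-1/2}$, $\lambda_t=\sum_iA_{i,t}p_{i,t}$ and $\mu_t=\bar V_t+\Omega\beta$. Under Assumption 2, $\max\|V_{i,t}\|\le R$ with probability tending to one. The first lemma controls the selection caused by earlier defaults.

**Lemma C.1.** *Uniformly in $t$, we have $m_t/m\to1$ in probability, $\hat\Omega_t=\Omega+O^*(\rho)$, and*

$$\log(\lambda_t/m_t)=\beta^\top\bar V_t+\tfrac12\beta^\top\Omega\beta-\alpha+O^*(\rho).$$

*Also uniformly in $t$, the distribution with mass $A_{i,t}p_{i,t}/\lambda_t$ at $V_{i,t}$ has mean $\mu_t+O^*(\rho)$ and covariance $\Omega+O^*(\rho)$.*

*Proof.* Condition on a path $F$ with $\max_t\|F_t\|\le R/2$. The firms are then independent and identically distributed, and the bounds below are uniform over such paths. Given also $U$, firm $i$ survives to time $t$ with probability

$$\Pi_t=\prod_{s<t}\big(1-q(\beta^\top F_s+\beta^\top U_{i,s}-\alpha)\big).$$

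Let $\pi_t=E(\Pi_t\mid F)$. Then $1-\pi_t\le\gamma Tn^{o(1)}\to0$. The gradient of $\Pi_t$ with respect to $U_{i,s}$ has $L^2$ norm at most $\gamma n^{o(1)}$, because $q'(x)\le e^x$.

Let $f(u)$ be a monomial of degree at most two, possibly multiplied by $e^{\beta^\top u}$. By (A.2) and the summability of the autocovariances,

$$\big|E(A_{i,t}f(U_{i,t})\mid F)-\pi_tEf(U_{i,t})\big|\le\gamma n^{o(1)}.$$

The variables $A_{i,t}f(U_{i,t})$ have uniformly bounded moments of each order. Their average over $i$ therefore has $2j$-th central moment $O(m^{-j})$ for every $j$. A union bound over $t$, with $j$ large, gives

$$\max_t\Big|\frac1m\sum_iA_{i,t}f(U_{i,t})-\pi_tEf(U_{i,t})\Big|=O^*(\rho).$$

Taking $f=1$ gives $m_t/m=\pi_t+O^*(\rho)$. Hence the average of $f(U_{i,t})$ over active firms is $Ef(U_{i,t})+O^*(\rho)$. In particular, $\bar V_t=F_t+O^*(\rho)$ and $\hat\Omega_t=\Omega+O^*(\rho)$.

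Finally, $p_{i,t}=e^{\beta^\top F_t-\alpha}e^{\beta^\top U_{i,t}}(1+O^*(\gamma))$ uniformly. The remaining claims follow because $Ee^{\beta^\top U_{i,t}}=e^{\beta^\top\Omega\beta/2}$, and tilting $\mathcal N(0,\Omega)$ by $e^{\beta^\top u}$ gives $\mathcal N(\Omega\beta,\Omega)$. ∎

With the convention $0\cdot\psi(0)=0$, define

$$r_\lambda(j)=j(\psi(j)-\log\lambda)-(j-\lambda),\qquad r_t=r_{\lambda_t}(\nu_t).$$

**Lemma C.2.** *Both $\sum_tr_t$ and $\sum_t\bar V_tr_t$ are $O^*(\sqrt T)$.*

*Proof.* For $j\ge1$ we have $\log j-1/j\le\psi(j)\le\log j$. Also, $0\le j\log(j/\lambda)-j+\lambda\le(j-\lambda)^2/\lambda$. Thus, for all $j\ge0$,

$$|r_\lambda(j)|\le1+(j-\lambda)^2/\lambda.$$

Let $X$ be Poisson and $Y$ be a sum of independent Bernoulli variables, both with mean $\lambda\ge1$. Their fourth central moments are at most $\lambda+3\lambda^2$. Hence $r_\lambda(X)$ and $r_\lambda(Y)$ have second moments at most $10$.

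We have $Er_\lambda(X)=\lambda\{E\psi(X+1)-\log\lambda\}$. The expression in braces tends to zero as $\lambda\to\infty$, since $Er_\lambda(X)$ is bounded. Its derivative is $E[1/(X+1)]-1/\lambda=-e^{-\lambda}/\lambda$. Therefore

$$0\le Er_\lambda(X)=\lambda\int_\lambda^\infty\frac{e^{-s}}s\,ds\le e^{-\lambda}.$$

Barbour and Hall (1984) bound the total variation distance between $X$ and $Y$ by $\lambda^{-1}\sum p_i^2\le\max p_i$, where the $p_i$ are the Bernoulli means. A maximal coupling and Cauchy–Schwarz give

$$|Er_\lambda(Y)|\le e^{-\lambda}+7\sqrt{\max p_i}.$$

Consider the $\mathcal F_t$-measurable event that $\lambda_t\ge\log n$ and $\max_i\|V_{i,t}\|\le R$. By Lemma C.1 and $\delta>1$, these events hold for all $t$ with probability tending to one. On the event for time $t$,

$$|E(r_t\mid\mathcal F_t)|\le\sqrt\gamma\,n^{o(1)},\qquad E(r_t^2\mid\mathcal F_t)\le10,\qquad\|\bar V_t\|\le R.$$

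Insert the indicators of these events and subtract conditional means. Both sums are then $O^*(\sqrt T+T\sqrt\gamma)$, which is $O^*(\sqrt T)$ because $\gamma T\to0$. ∎

**Proof of the theorem.** Let $\tau=\rho+\sqrt T/N$ and $\mu=\bar V+\Omega\beta$. Write $\varepsilon_{i,t}=D_{i,t+1}-A_{i,t}p_{i,t}$, so that $\nu_t-\lambda_t=\sum_i\varepsilon_{i,t}$. Define

$$Q(x,\Lambda)=\begin{pmatrix}\Lambda+xx^\top&-x\\-x^\top&1\end{pmatrix},\qquad\tilde J=\sum_t\nu_tQ(\mu_t,\hat\Omega_t)=\nu\,Q(\mu,W+B).$$

By Lemma A.1, replacing $\nu_t$ by $\lambda_t$ in the sum changes it by $O^*(\sqrt N)$. By Lemma C.1, the resulting sum is $N\mathcal I_\gamma+O^*(N\rho)$. Hence $\tilde J/N=\mathcal I_\gamma+o_P(1)$. The last diagonal entry of $\tilde J$ is $\nu$, and the upper left block of $\tilde J^{-1}$ is $\nu^{-1}(W+B)^{-1}$. So $\nu/N$, $N/\nu$ and $(W+B)^{-1}$ are all $O_P(1)$.

By Lemma C.1 and the definition of $r_t$, for every $t$, including those with $\nu_t=0$,

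$$\nu_ty_t=\nu_t\big(\beta^\top\bar V_t+\tfrac12\beta^\top\Omega\beta-\alpha+O^*(\rho)\big)+(\nu_t-\lambda_t)+r_t.\tag{C.1}$$

Multiply by $\bar V_t-\bar V$, sum over $t$, and use Lemma C.2:

$$\sum_t\nu_t(\bar V_t-\bar V)y_t=\nu B\beta+\sum_{i,t}\varepsilon_{i,t}(\bar V_t-\bar V)+O^*(N\tau).$$

Lemma C.1 also gives

$$\nu(\hat w-\bar V-W\beta)=\sum_{i,t}D_{i,t+1}(V_{i,t}-\mu_t)+O^*(N\rho)=\sum_{i,t}\varepsilon_{i,t}(V_{i,t}-\mu_t)+O^*(N\rho).$$

Adding the last two displays yields

$$\nu(W+B)(\tilde\beta-\beta)=\sum_{i,t}\varepsilon_{i,t}(V_{i,t}-\mu)+O^*(N\tau).\tag{C.2}$$

Thus $\tilde\beta-\beta=O^*(N^{-1/2}+\tau)$, and its squared norm is $O^*(\tau)$. Summing (C.1) and expanding the definition of $\tilde\alpha$ gives

$$\tilde\alpha-\alpha=\mu^\top(\tilde\beta-\beta)-\nu^{-1}\sum_{i,t}\varepsilon_{i,t}+O^*(\tau).\tag{C.3}$$

Together, (C.2) and (C.3) say that $\tilde J(\tilde\theta-\theta)=\sqrt N\xi_\gamma+O^*(N\tau)$. Finally,

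$$\tau=\gamma+N^{-1/2}\big((\gamma T)^{1/2}+(\gamma m)^{-1/2}\big).$$

Both terms in the bracket decay as positive powers of $\gamma$, which proves the expansion. If $\delta+\zeta<3$, then $O^*(\gamma)=o_P(N^{-1/2})$, and the last claim follows from Theorems 3.1 and 3.2. ∎

## Appendix D Proof of Proposition 3.1

We use Le Cam's two point argument. Suppose that two models have slopes $\beta$ and $\beta+u$, and that their data laws are within $1/2$ in total variation. Then any estimator errs by at least $\|u\|/2$ with probability at least $1/4$ under one of them. The models below share the covariate law and the intercept, and defaults are generated conditionally on the covariates.

**Part 1.** Take two logit models with $\|u\|\le1$. The second derivative of $\log(1+e^x)$ is at most $e^x$. By the chain rule, the Kullback–Leibler divergence between the data laws is therefore at most

$$\tfrac12cN\,E\big[(u^\top V)^2e^{\beta^\top V+\|V\|}\big]\le C'N\|u\|^2.$$

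Choose $\|u\|^2=4\kappa/N$, with $\kappa$ so small that this is at most $1/2$. Pinsker's inequality gives the required total variation bound.

**Part 2.** Let $q$ be the logit link and $\|u\|=2\gamma^{1+\kappa/2}$. The first model has default probability $q(\beta^\top v-\alpha)$. The second agrees with it for $\|v\|\le R$, and has default probability $q((\beta+u)^\top v-\alpha)$ otherwise.

The second model satisfies (3.1) with slope $\beta+u$ and $C=3c$. This is clear for $\|v\|>R$. For $\|v\|\le R$ and small $\gamma$,

$$|H|=\Big|\frac{e^{-u^\top v}}{1+c\gamma e^{\beta^\top v}}-1\Big|\le2R\|u\|+c\gamma e^{\beta^\top v}\le3c\gamma e^{(\beta+u)^\top v},$$

because $e^{(\beta+u)^\top v}\ge n^{-o(1)}$ there. The two data laws differ in total variation by at most $P(\max\|V_{i,t}\|>R)$, which tends to zero. ∎

## References

Ahn, H., H. Ichimura, J. L. Powell, P. A. Ruud. 2018. Simple estimators for invertible index models. *J. Bus. Econom. Statist.* 36.

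Barbour, A. D., P. Hall. 1984. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95.

Berkson, J. 1955. Maximum likelihood and minimum χ² estimates of the logistic function. *J. Amer. Statist. Assoc.* 50.

Deo, A., S. Juneja. 2021. Credit risk: Simple closed-form approximate maximum likelihood estimator. *Oper. Res.* 69, 361–379. Statement numbers refer to arXiv:1912.12611.

Duffie, D., L. Saita, K. Wang. 2007. Multi-period corporate default prediction with stochastic covariates. *J. Financial Econom.* 83.

Erdogdu, M. A., M. Bayati, L. H. Dicker. 2019. Scalable approximations for generalized linear problems. *J. Mach. Learn. Res.* 20. arXiv:1611.06686.

Gart, J. J., J. R. Zweifel. 1967. On the bias of various estimators of the logit and its variance with application to quantal bioassay. *Biometrika* 54.

Hall, P., C. C. Heyde. 1980. *Martingale Limit Theory and Its Application*. Academic Press.

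Hotz, V. J., R. A. Miller. 1993. Conditional choice probabilities and the estimation of dynamic models. *Rev. Econom. Stud.* 60.

Houdré, C., V. Pérez-Abreu, D. Surgailis. 1998. Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.* 4.

Lai, T. L., C. Z. Wei. 1982. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.

Le Cam, L. 1956. On the asymptotic theory of estimation and testing hypotheses. *Proc. Third Berkeley Symp. Math. Statist. Probab.* 1.

Newey, W. K. 1994. The asymptotic variance of semiparametric estimators. *Econometrica* 62.

Ramirez, A. D., L. Paninski. 2014. Fast inference in generalized linear models via expected log-likelihoods. *J. Comput. Neurosci.* 36. arXiv:1305.5712.

Robinson, P. M. 1988. The stochastic difference between econometric statistics. *Econometrica* 56.

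Shumway, T. 2001. Forecasting bankruptcy more accurately: A simple hazard model. *J. Business* 74.

Teplitsky, Y., R. Zimmerman. 2026. An asymptotic framework for closed-form estimators from surrogate estimating equations. arXiv:2611.08746.

Wang, H. 2020. Logistic regression for massive data with rare events. *Proc. ICML*. arXiv:2006.00683.
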